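# Slight Misspecification Is the Hardest Case: Minimax Rates for Logistic Dose Rules in a Shift Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel assisted learning estimates the best dose rule in a parametric class at a rate slower than $n^{-1/2}$. We determine how far this rate can be improved when all patients share an unknown unimodal dose-response curve, up to a baseline, a scale and a shift. The optimal dose may lie at distance $\varepsilon$ from the best logistic rule, where $\varepsilon$ is at most a small constant. We assume a randomized trial with $d$ continuous covariates on a ball, sufficiently smooth dependence on these covariates, a nonconstant best rule, and a gap between the two doses whose critical points are nondegenerate. Matching lower and upper bounds show that the minimax rate is not monotone in $\varepsilon$. For a curve with four derivatives, it is $n^{-1/2}$ under correct specification, worsens to $n^{-1/3}$ for $n^{-1/3}\le\varepsilon\le n^{-1/9}$, and then improves. For fixed $\varepsilon>0$, it is $n^{-7/18}$, $n^{-4/9}$, $(\log n/n)^{1/2}$ and $n^{-1/2}$ for $d=1$, $d=2$, $d=3$ and $d\ge4$, respectively. At any fixed confidence level, one estimator attains all these rates without knowing $\varepsilon$.

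## 1 Introduction

Dose rules used in practice are usually simple functions of a few patient characteristics. Such a rule rarely gives every patient the optimal dose. A natural target is therefore the best rule in a prespecified class, whether or not the class contains the optimal rule.

Several methods estimate this target by smoothing over the dose. They include outcome weighted learning (Chen et al., 2016), kernel weighting (Kallus and Zhou, 2018) and its data-driven refinement (Ai et al., 2024). Zhu, Lu, Kosorok and Song (2020) proposed kernel assisted learning for rules that apply a link $g$ to a linear index. They state a normal limit for the coefficients with normalization $(nh_x^dh_a^3)^{1/2}$, where $h_x$ and $h_a$ are bandwidths, and attribute the slow rate to kernel estimation. They give no lower bound. Their method needs no outcome model, but their motivating example and their simulations have the form

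$$
E(Y\mid X=x,A=a)=\mu(x)+H(x)\,Q\{a-\pi(x)\}, \tag{1}
$$

where $Q$ is unimodal with its peak at zero and $\pi$ is the optimal dose.

We find the minimax rate in model (1), with $\mu,H,Q,\pi$ all unknown and with the logistic link used in their simulations. Write the gap between the best rule and $\pi$ as $\varepsilon\rho(x)$. Under the smoothness and nondegeneracy assumptions of Section 3, and for $Q$ with four derivatives, the rates are as follows. Here $\varepsilon_0$ is a small constant.

| Size of the gap | Covariates | Minimax rate |
|---|---|---|
| $0\le\varepsilon\le n^{-1/2}$ | any $d$ | $n^{-1/2}$ |
| $n^{-1/2}\le\varepsilon\le n^{-1/3}$ | any $d$ | $\varepsilon$ |
| $n^{-1/3}\le\varepsilon\le n^{-1/9}$ | any $d$ | $n^{-1/3}$ |
| $n^{-1/9}\le\varepsilon\le\varepsilon_0$ | $d=1$ | $n^{-7/18}\varepsilon^{-1/2}$ |
| | $d=2$ | $n^{-4/9}\varepsilon^{-1}$ |
| | $d=3$ | $(n\varepsilon^3)^{-1/2}\log^{1/2}(2\varepsilon n^{1/9})$ |
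| | $d\ge4$ | $(n\varepsilon^3)^{-1/2}$ |

Two mechanisms explain the table. Aligning the patients' curves determines $\pi$ up to an additive constant. If $\pi$ is a nonconstant logistic rule, the curvature of the link determines this constant, so the peak of $Q$ need not be located. Misspecification biases this argument by an amount of order $\varepsilon$.

On the other hand, the value of a misspecified rule averages $Q$ over the distribution of the gap. This distribution acts as a kernel of bandwidth $\varepsilon$ that causes no bias, because it is part of the target. Its density can be singular at the critical values of the gap, which produces the dependence on $d$. For intermediate $\varepsilon$, neither mechanism helps.

Several ingredients are classical. Peak locations were studied by Müller (1985), and relative shifts of curves by Härdle and Marron (1990) and Kneip and Engel (1995). Root-$n$ estimation of a derivative averaged against a smooth density is familiar from Powell et al. (1989). The singularities are those of Van Hove (1953).

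The closest minimax results that we know are those of Mou et al. (2023). Building on the modulus of continuity (Donoho, 1994), they obtain policy-dependent rates for evaluating a given policy over a ball in a reproducing kernel Hilbert space. Our target is a maximizer, and the unknown shift makes our model nonconvex. Kim and Wang (2026) give minimax regret rates for a dose common to all patients. Demirer et al. (2019) obtain parametric rates when the dependence on the dose lies in a known finite-dimensional space. To our knowledge, neither the nonmonotone rate nor the threshold at four covariates has appeared before.

Section 2 describes the setting and the estimator, and Section 3 states the results. Examples and a discussion follow in Sections 4 and 5. All proofs are in the appendix.

## 2 Method

### 2.1 Problem Setting

We observe $n$ independent copies of $(X,A,Y)$. The covariate $X$ has an unknown density $f$ on the closed unit ball $B\subset\mathbb R^d$. The dose $A\in[0,1]$ is randomized with a known conditional density $p(a\mid x)$. The regression function $m(x,a)$ has the form (1), and we put $W=fH$.

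Let $z=(1,x^T)^T$, $g(t)=1/(1+e^{-t})$ and $g_\beta(x)=g(\beta^Tz)$. The parameter set $\Theta\subset\mathbb R^{d+1}$ is compact and convex with nonempty interior. The last $d$ coordinates of $\beta$ form its *slope*. The value of a rule is

$$
V(\beta)=E\,m\{X,g_\beta(X)\}=E\mu(X)+\int_B W\,Q(g_\beta-\pi)\,dx,
$$

and the target is $\beta^*=\arg\max_\Theta V$. We assume that $Q$ has $s$ bounded derivatives, where $s\ge4$ is an integer. Throughout,

$$
h=n^{-1/(2s+1)},\qquad\text{so that}\qquad n^{-1/2}=h^{s+1/2}.
$$

### 2.2 Method

Split the sample into three equal parts. For a weight function $\alpha$ on $B\times[0,1]$, let $T_j[\alpha]$ be the average of $\alpha(X_i,A_i)Y_i/p(A_i\mid X_i)$ over part $j$. It estimates

$$
T[\alpha]=\iint\alpha(x,a)\,m(x,a)f(x)\,da\,dx.
$$

We use a fixed smooth probability density $K_0$ supported in a small interval $[-b,b]$, and a higher-order kernel $K_h(u)=K(u/h)/h$. Section 2.3 specifies them.

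**Step 1: align the curves.** From the first part, construct an estimate $\hat G$ of

$$
G(x,t)=-f(x)\int K_0'(a-t)\,m(x,a)\,da,\qquad t\in I=[b,1-b].
$$

Let $\hat\pi(x)$ be the zero of $\hat G(x,\cdot)$, and put $\hat W(x)=-\partial_t\hat G\{x,\hat\pi(x)\}$. Since $b$ does not shrink, $\hat\pi$ estimates $\pi$ only up to an additive constant, and $\hat W$ estimates a multiple of $W$.

**Step 2: form a pilot estimate.** For $u\in U=[-4b,4b]$, put

$$
\hat Q(u)=\frac{T_2[K_h\{a-\hat\pi(x)-u\}]}{\int_B\hat W},\qquad
\tilde V(\beta)=\int_B\hat W\,\hat Q(g_\beta-\hat\pi)\,dx .
$$

Let $\tilde\beta$ maximize $\tilde V$ over $\hat\Theta=\{\beta\in\Theta:\|g_\beta-\hat\pi\|_\infty\le3b\}$, and let $\hat D=\nabla^2\tilde V(\tilde\beta)$.

**Step 3: use the link.** For $\theta=(\beta,t)\in\Theta\times[-1,1]$, write $\pi_\theta=g_\beta+t$. Let $\tilde\theta$ minimize $\|\hat\pi-\pi_\theta\|_2$. Let $\dot\pi$ be the gradient of $\pi_\theta$ in $\theta$ at $\tilde\theta$, and put $\Gamma=\int_B\dot\pi\dot\pi^T$. Define

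$$
\alpha_{\rm link}(x,a)=-\frac{\dot\pi(x)K_0'\{a-\hat\pi(x)\}}{\hat W(x)},\qquad
\hat\theta=\tilde\theta+\Gamma^{-1}\Big\{\int_B\dot\pi\,(\hat\pi-\pi_{\tilde\theta})+T_3[\alpha_{\rm link}]\Big\}.
$$

The first $d+1$ coordinates of $\hat\theta$ form $\hat\beta_{\rm link}$.

**Step 4: use the gap.** Put $r=g_{\tilde\beta}-\hat\pi$, $v=g'(\tilde\beta^Tz)z$ and $w=\hat Wv/\int_B\hat W$. For a function $F$ on $U$, define

$$
\ell_xF=v(x)F'\{r(x)\},\qquad
\bar\ell F=\int_Bw\,(K_h*F')(r)\,dx,\qquad
\Delta F=\int_B\hat W(x)(\bar\ell-\ell_x)F\,dx.
$$

Thus $\bar\ell F=\int\psi F$, where $\psi(u)=\int_Bw(x)K_h'\{r(x)-u\}\,dx$. Choose $\phi_1,\phi_2$ in the span of $K_0'$ and $K_0''$ so that $\int\phi_i\hat Q^{(j-1)}=1(i=j)$ for $i,j=1,2$. Set

$$
\alpha_{\rm gap}\{x,\hat\pi(x)+u\}=\psi(u)+\sum_{i=1}^2\phi_i(u)\,(\ell_x-\bar\ell)\hat Q^{(i-1)},
$$

$$
\hat\beta_{\rm gap}=\tilde\beta-\hat D^{-1}\big(T_3[\alpha_{\rm gap}]+\Delta\hat Q\big).
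$$

The term $\psi$ pools the kernel weights across patients. The other two terms remove the first-order effects of estimating $W$ and $\pi$.

**Step 5: choose.** Set $\hat\beta=\hat\beta_{\rm link}$ if $\|\nabla r\|_\infty\le h^2$ and $|\hat\beta_{\rm link}-\hat\beta_{\rm gap}|\le Mh^{s-1}$. Otherwise set $\hat\beta=\hat\beta_{\rm gap}$. The constant $M$ depends on the confidence level.

### 2.3 Computational Details

Let $L$ and $\gamma$ be the constants of Section 3. Fix $b\le1/(6L^2)$ so small that every $g_\beta$, $\beta\in\Theta$, takes values in $[8b,1-8b]$. Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s+2d$.

Let $\{e_l\}$ be an orthonormal basis in $L^2(B\times I)$ of the polynomials of degree at most $N=\lceil n^{1/(2\gamma+d+1)}\rceil$. Put

$$
\tilde G=\sum_lT_1[\alpha_l]\,e_l,\qquad \alpha_l(x,a)=-\int_IK_0'(a-t)e_l(x,t)\,dt .
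$$

The assumptions place $G$ in a known ball of $C^\gamma(B\times I)$. Take $\hat G$ in this ball with $L^2$ distance from $\tilde G$ within $1/n$ of the infimum. If any step of Section 2.2 is undefined, return a fixed point of $\Theta$.

## 3 Theoretical Results

Call a function $\rho$ on $B$ *$L$-Morse* if

- $|\nabla\rho|+|\det\nabla^2\rho|\ge1/L$ on $B$;
- $|\nabla\rho|\ge1/L$ on $\partial B$;
- when $d\ge2$, the first inequality also holds for $\rho|_{\partial B}$, with the spherical gradient and Hessian.

This is a quantitative form of the usual generic condition that critical points be nondegenerate.

**Assumption 1.** $f\le L$, $\;1/L\le p\le L$ and $E(Y^2\mid X,A)\le L$.

**Assumption 2.** Model (1) holds with $\|Q\|_{C^s[-1,1]}\le L$ and $uQ'(u)\le-u^2/L$ for $|u|\le1$.

**Assumption 3.** $W\ge1/L$ and $\|W\|_{C^\gamma}\le L$.

**Assumption 4.** $V$ has a maximizer $\beta^*$ at distance at least $1/L$ from $\partial\Theta$, and its slope has norm at least $1/L$.

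**Assumption 5.** $g_{\beta^*}-\pi=\varepsilon\rho$, where $\rho$ is $L$-Morse and $\|\rho\|_{C^\gamma}\le L$.

Let $\mathcal P(\varepsilon)$ be the set of distributions satisfying these assumptions for the given $p$. Assumption 5 makes $\|g_{\beta^*}-\pi\|_\infty$ comparable to $\varepsilon$, and $\varepsilon=0$ is correct specification. No smoothness is required of $\mu$, and no symmetry of $Q$.

In all three theorems, we fix an integer $\gamma\ge\gamma_0(d,s)$ and a constant $L\ge L_0(d,s,\gamma,\Theta)$. We then take $\varepsilon_0>0$ small enough, depending only on $d,s,\gamma,\Theta,L$. Define

$$
R_n(\varepsilon)=
\begin{cases}
\min\{n^{-1/2}+\varepsilon,\;h^{s-1}\}, & \varepsilon\le h,\\[2pt]
h^{s-1}(h/\varepsilon)^{d/2}, & \varepsilon>h,\ d=1,2,\\[2pt]
(n\varepsilon^3)^{-1/2}\log^{1/2}(2\varepsilon/h), & \varepsilon>h,\ d=3,\\[2pt]
(n\varepsilon^3)^{-1/2}, & \varepsilon>h,\ d\ge4 .
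\end{cases}
$$

**Theorem 1.** *For each $\delta\in(0,1/2)$ there is $c>0$ such that, for all large $n$ and all $\varepsilon\in[0,\varepsilon_0]$,*

$$
\inf_{\check\beta}\ \sup_{P\in\mathcal P(\varepsilon)}P\{|\check\beta-\beta^*|\ge cR_n(\varepsilon)\}\ge\delta .
$$

*The infimum is over all estimators, including those that use $\varepsilon$.*

**Theorem 2.** *For each $\delta\in(0,1/2)$ there are $M$ and $C$ such that, for all large $n$, the estimator of Section 2.2 satisfies*

$$
\sup_{0\le\varepsilon\le\varepsilon_0}\ \sup_{P\in\mathcal P(\varepsilon)}P\{|\hat\beta-\beta^*|>CR_n(\varepsilon)\}\le\delta .
$$

By Lemma 4 below, $V(\beta^*)-V(\beta)$ is comparable to $|\beta-\beta^*|^2$ on $\Theta$. Hence $R_n(\varepsilon)^2$ is the minimax rate, in probability, for regret within the class. It is attained by projecting $\hat\beta$ onto $\Theta$.

Both root-$n$ regimes permit Wald inference.

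**Theorem 3.** *Fix $P\in\mathcal P(\varepsilon)$. If $\varepsilon=0$, then $\sqrt n(\hat\beta_{\rm link}-\beta^*)$ has a centered normal limit. If $0<\varepsilon\le\varepsilon_0$ and $d\ge4$, then so does $\sqrt n(\hat\beta_{\rm gap}-\beta^*)$. In each case, the estimator in Appendix C is consistent for the limiting covariance.*

The proof of Theorem 2 uses the statistics $T_j$ only through their independence, their linearity in $\alpha$, and the bound

$$
E\,|T_j[\alpha]-T[\alpha]|^2\le C\|\alpha\|_2^2/n, \tag{2}
$$

which follows from Assumption 1.

Theorem 2 therefore extends to unconfounded observational studies with suitable nuisance estimates. Suppose that independent estimates satisfy $|\hat m|\le C$, $\hat p\ge1/C$ and $\|(\hat m-m)(\hat p-p)\|_2\le Cn^{-1/2}$. Let $T_j[\alpha]$ average $\alpha(Y-\hat m)/\hat p+\int\alpha(X,a)\hat m(X,a)\,da$. Its bias is $\iint\alpha f(m-\hat m)(p/\hat p-1)$, so (2) still holds.

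## 4 Examples

**The threshold at four covariates.** Let $X$ be uniform and $\rho(x)=\sum_jjx_j^2-\text{constant}$. At a small height $t$ above its minimum, $\rho(X)$ has density proportional to $t^{d/2-1}$. The intercept score integrates $Q'$ against a rescaled version of this density. For that functional to be bounded in $L^2$, the density needs a square integrable weak derivative. Near the minimum, this holds exactly when $d\ge4$. Appendix A turns this observation into the lower bound.

**With one covariate, a critical point is unavoidable.** Let $d=1$ and $\varepsilon>0$. The equation $\nabla V(\beta^*)=0$ says that $Wg'(\beta^{*T}z)Q'(\varepsilon\rho)$ is orthogonal to all affine functions. This function has the sign of $-\rho$. If $\rho$ had no interior critical point, it would be strictly monotone, and some affine function would share its sign. That contradicts orthogonality.

**The link and the slope matter.** Let $\varepsilon=0$ and $Q(u)=-u^2/2$, with normal errors. Add $\kappa h^s\varphi(u/h)$ to $Q$, where $\varphi$ is smooth and compactly supported, with $\varphi(u)=u$ near zero. The peak moves by $\kappa h^{s-1}$, while the Kullback–Leibler divergence of the sample is $O(\kappa^2)$. For the identity link, or for a logistic rule with zero slope, the shifted optimal dose is still in the class. In those cases the minimax rate is no faster than $h^{s-1}$, even under correct specification.

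## 5 Discussion and Conclusion

Under our assumptions, a rate slower than $n^{-1/2}$ can be avoided when the logistic class is correct. It can also be avoided under fixed small misspecification with at least four covariates. Uniformly over the amount of misspecification, however, no estimator improves on $n^{-(s-1)/(2s+1)}$, the rate for locating the peak of a single curve.

The upper bounds use the shift structure, which kernel assisted learning does not require. They also need $W$ and $\pi$ to have many derivatives, and we have not optimized $\gamma_0$. The lower bounds automatically hold in larger models. The results are asymptotic and do not identify efficient constants. Degenerate critical points and large misspecification remain to be studied.

## Appendix A. Proof of Theorem 1

Constants $c$ and $C$ do not depend on $n$, $\varepsilon$ or $P$. We take $\varepsilon_0\le b/L$, so that $\pi\in[7b,1-7b]$.

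**Lemma 4.** *Suppose Assumptions 2 and 3 hold, and $\pi=g_{\beta_0}-\varepsilon\rho$ with $\beta_0\in\Theta$, $\|\rho\|_\infty\le L$ and $\nabla V(\beta_0)=0$. If $\varepsilon\le\varepsilon_0$, then*

$$
c|\beta-\beta_0|^2\le V(\beta_0)-V(\beta)\le C|\beta-\beta_0|^2\qquad(\beta\in\Theta).
$$

*Proof.* The upper bound holds because $V$ has a bounded Hessian. Let $V^\circ(\beta)=\int WQ(g_\beta-g_{\beta_0})$. Assumption 2 gives $Q(0)-Q(u)\ge u^2/(2L)$, so $V^\circ(\beta_0)-V^\circ(\beta)\ge c|\beta-\beta_0|^2$. The difference $V-V^\circ$ has zero gradient at $\beta_0$ and Hessian $O(\varepsilon)$ on $\Theta$. The lower bound follows when $\varepsilon_0$ is small. ∎

We use Le Cam's two-point method. Suppose two distributions have targets at distance at least $2t$, and their $n$-fold products have divergence at most $C\kappa^2$. By Pinsker's inequality, every estimator errs by at least $t$, under one of them, with probability at least $1/2-C\kappa$. This exceeds $\delta$ for a small constant $\kappa$.

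### A.1 A parametric family

Let $\rho_0(x)=\sum_{j=1}^djx_j^2-c_0$, with $c_0$ chosen so that $\int_B\rho_0=0$. By symmetry, $\int_B\rho_0z\,dx=0$. The coefficients are positive and distinct, so $\rho_0$ is Morse.

Define $P_\beta$ by taking $X$ uniform, standard normal errors, $\mu=0$, and

$$
Q_0(u)=-u^2/2,\qquad W=1/g'(\beta^Tz),\qquad \pi=g_\beta-\varepsilon\rho_0 .
$$

Then $\nabla V(\beta)=-\varepsilon\int_B\rho_0z\,dx=0$. By Lemma 4, the target under $P_\beta$ is $\beta$.

Fix an interior point $\beta_0$ of $\Theta$ with nonzero slope. Choose $L_0$ so that, for $\beta$ near $\beta_0$, these distributions satisfy Assumptions 1–5 with $L_0/2$ in place of $L$, apart from the bounds on the given $p$. If $|\beta-\beta_0|=\kappa n^{-1/2}$, the regression functions under $P_\beta$ and $P_{\beta_0}$ differ by $O(\kappa n^{-1/2})$. This gives the lower bound $cn^{-1/2}$ for every $\varepsilon$, including zero.

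### A.2 Perturbing the curve

Let $\varepsilon>0$, and let $q$ satisfy

$$
\|q\|_{C^s}\le C\kappa,\qquad\|q'\|_\infty\le C\kappa\varepsilon,\qquad\|q\|_2^2\le C\kappa^2/n. \tag{3}
$$

Obtain $P'$ from $P_{\beta_0}$ by replacing $Q_0$ with $Q_0+q$. The divergence of the samples is at most $Cn\|q\|_2^2\le C\kappa^2$.

We check that $P'\in\mathcal P(\varepsilon)$. Write $V_0,V_1$ for the two value functions, and let $\beta_1$ maximize $V_1$. The function $V_1-V_0$ has Lipschitz constant at most $C\|q'\|_\infty$. By Lemma 4,

$$
c|\beta_1-\beta_0|^2\le(V_1-V_0)(\beta_1)-(V_1-V_0)(\beta_0)\le C\kappa\varepsilon|\beta_1-\beta_0| .
$$

Thus $|\beta_1-\beta_0|\le C\kappa\varepsilon$.

For small $\kappa$, we have $(Q_0+q)''\le-1/2$. The peak $u_1$ of $Q_0+q$ satisfies $|u_1|=|q'(u_1)|\le C\kappa\varepsilon$. Hence $P'$ has the form (1), with curve $(Q_0+q)(\cdot+u_1)$ and normalized gap

$$
\rho_1=\rho_0+(g_{\beta_1}-g_{\beta_0}-u_1)/\varepsilon .
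$$

Since $\|\rho_1-\rho_0\|_{C^\gamma}\le C\kappa$, all five assumptions hold for small $\kappa$.

Finally, $V_1$ has a bounded Hessian and $\nabla V_1(\beta_1)=0$. The intercept coordinate of $\nabla V_1(\beta_0)$ therefore gives

$$
|\beta_1-\beta_0|\ge c\,|S(q)|,\qquad S(q)=\int_Bq'(\varepsilon\rho_0)\,dx . \tag{4}
$$

### A.3 Choice of the perturbation

**Case $0<\varepsilon\le2h$.** Put $t=\min(\varepsilon,h^{s-1})$ and $q(u)=\kappa th\varphi(u/h)$. Here $\varphi$ is smooth and compactly supported, with $\varphi(y)=y$ for $|y|\le2\|\rho_0\|_\infty$. Then (3) holds and $S(q)=\kappa t\operatorname{vol}(B)$. Together with A.1, this gives the bound $cR_n(\varepsilon)$.

For the remaining cases, write $q(u)=\tilde q(u+\varepsilon c_0)$, where $\tilde q$ vanishes on $[\varepsilon,\infty)$. For $0\le y\le1$, the ellipsoid $\{\sum_jjx_j^2\le y\}$ lies in $B$ and has volume proportional to $y^{d/2}$. Therefore

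$$
S(q)=c_d\,\varepsilon^{-d/2}\int_0^\varepsilon\tilde q'(t)\,t^{d/2-1}\,dt . \tag{5}
$$

**Case $\varepsilon>2h$, $d\le2$.** Take $\tilde q(t)=\kappa h^s\varphi(t/h)$, where $\varphi$ is smooth, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\varphi(0)=1$. Then (3) holds, and (5) gives $|S(q)|=c\kappa h^{s-1}(h/\varepsilon)^{d/2}$.

**Case $\varepsilon>2h$, $d\ge3$.** Let $J=\lfloor\log_2(\varepsilon/h)\rfloor$ if $d=3$, and $J=1$ if $d\ge4$. Put $t_j=2^{-j}\varepsilon$. For a nonzero smooth $\varphi\ge0$ supported in $(1,2)$, take

$$
\tilde q(t)=\frac{\kappa}{\sqrt{nJ}}\sum_{j=1}^Jt_j^{-1/2}\varphi(t/t_j).
$$

The supports are disjoint and $t_j\ge h$. Hence $\|q\|_2^2\le C\kappa^2/n$ and $\|q^{(i)}\|_\infty\le C\kappa h^{s-i}$ for $i\le s$, which gives (3). Integration by parts in (5) yields

$$
|S(q)|=\frac{c\kappa\,\varepsilon^{-d/2}}{\sqrt{nJ}}\sum_{j=1}^Jt_j^{(d-3)/2}\ge c\kappa\sqrt{\frac{J}{n\varepsilon^3}} .
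$$

By (4), the targets are separated by at least $c\kappa R_n(\varepsilon)$ in both cases with $\varepsilon>2h$. ∎

## Appendix B. Proof of Theorem 2

All probability statements are uniform over $\varepsilon\le\varepsilon_0$ and $P\in\mathcal P(\varepsilon)$. Put $k=2d+2$.

### B.1 Alignment

Let $\Phi(t)=\int K_0(u)Q'(t+u)\,du$, so that $G(x,t)=W(x)\Phi\{t-\pi(x)\}$. Derivatives of $\Phi$ can be placed on $K_0$. Hence $G$ is bounded in $C^\gamma$.

Assumption 2 and the choice of $b$ give $Q''\le-1/(2L)$ on $[-3b,3b]$. Thus $\Phi'\le-1/(2L)$ on $[-2b,2b]$. Outside this interval, $\operatorname{sign}(t)\Phi(t)\le-b/L$. Also $\Phi(b)\le0\le\Phi(-b)$, so $\Phi$ has a unique zero $t_0\in[-b,b]$. Define

$$
\bar\pi=\pi+t_0,\qquad\bar W=|\Phi'(t_0)|\,W,\qquad\bar Q(u)=Q(u+t_0)/|\Phi'(t_0)| .
$$

Then

$$
fm=f\mu+\bar W\bar Q(a-\bar\pi),\qquad\int K_0\bar Q'=0,\qquad\int K_0\bar Q''=-1. \tag{6}
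$$

Moreover, $\bar\pi(x)$ is the zero of $G(x,\cdot)$, and $\bar W=-\partial_tG(x,\bar\pi)$.

We use two standard facts for a function $F$ on a convex body in $\mathbb R^{d+1}$. Jackson's theorem gives a polynomial of degree at most $N$ within $CN^{-\gamma}\|F\|_{C^\gamma}$ of $F$ in the uniform norm (Bagby et al., 2002). The Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives, for $\gamma>k+1$,

$$
\|F\|_{C^{k+1}}\le C\|F\|_2^{1-\vartheta}\|F\|_{C^\gamma}^{\vartheta},\qquad
\vartheta=\frac{k+1+(d+1)/2}{\gamma+(d+1)/2}.
$$

We have $T[\alpha_l]=\langle G,e_l\rangle$, and $\|\alpha_l\|_2\le\|K_0'\|_1$ by Young's inequality. By (2) and Jackson's theorem,

$$
E\|\tilde G-G\|_2^2\le C(N^{d+1}/n+N^{-2\gamma}).
$$

Since $\|\hat G-G\|_2\le2\|\tilde G-G\|_2+1/n$, interpolation gives

$$
\|\hat G-G\|_{C^{k+1}}=O_p\big(n^{-\gamma(1-\vartheta)/(2\gamma+d+1)}\big).
$$

The exponent tends to $1/2$ as $\gamma\to\infty$. Choose $\gamma_0\ge k+2$ so that it exceeds $s/(2s+1)$ for all $\gamma\ge\gamma_0$.

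With probability tending to one, $\hat G(x,\cdot)$ then has a unique zero for every $x$, within $Ch^s$ of $\bar\pi(x)$. By implicit differentiation, the derivatives of $\hat\pi$ and $\hat W$ up to order $k$ are rational functions of those of $\hat G$ up to order $k+1$. The denominators are powers of $\partial_t\hat G$, which stays away from zero there. Consequently, with $e=\hat\pi-\bar\pi$,

$$
\|e\|_{C^k}+\|\hat W-\bar W\|_{C^k}\le Ch^s. \tag{7}
$$

From now on we condition on the first part of the sample and work on this event. For large $n$, we have $\hat\pi\in[5b,1-5b]$ and $h\le b$. All our weights are then supported in the dose range.

### B.2 The pilot estimate

Write $\hat Q=Q^\dagger+Z$, where $Q^\dagger$ is obtained by replacing $T_2$ with $T$. By (6),

$$
Q^\dagger(u)=c^\dagger+\Big(\int\hat W\Big)^{-1}\int_B\bar W(x)(K_h*\bar Q)\{u+e(x)\}\,dx
$$

for a constant $c^\dagger$. By Taylor's theorem and (7), the $j$th derivative of $Q^\dagger-c^\dagger-\bar Q$ is $O(h^{s-j})$ for $0\le j\le3$. By (2), for $j\le4$,

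$$
E|Z^{(j)}(u)|^2\le Cn^{-1}h^{-2j-1}=Ch^{2(s-j)}.
$$

Let $\|\cdot\|_U$ be the supremum norm on $U$. It satisfies $\|F\|_U^2\le C(h^{-1}\|F\|_2^2+h\|F'\|_2^2)$. Hence, for $j=1,2,3$,

$$
\sup_{u\in U}E|\hat Q^{(j)}(u)-\bar Q^{(j)}(u)|^2\le Ch^{2(s-j)},\qquad
\|\hat Q^{(j)}-\bar Q^{(j)}\|_U=O_p(h^{s-j-1/2}). \tag{8}
$$

For $j=1,2$, the functional $\int K_0^{(j)}Z$ corresponds to the bounded weight $(K_0^{(j)}*K_h)(a-\hat\pi)$. It is therefore $O_p(n^{-1/2})$. Since $\int K_0^{(j)}=0$,

$$
\int K_0^{(j)}(\hat Q-\bar Q)=O_p(h^s),\qquad j=1,2. \tag{9}
$$

We have $\|g_{\beta^*}-\bar\pi\|_\infty\le2b$, so $\hat\Theta$ contains a ball of fixed radius about $\beta^*$. By (7) and (8), $\tilde V-V$ is within $o_p(1)$ of a constant on $\hat\Theta$. Lemma 4 shows that $\tilde\beta$ is consistent and that $D=\nabla^2V(\beta^*)$ has a bounded inverse.

The first bound in (8), together with (7) and Minkowski's inequality, gives

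$$
\nabla\tilde V(\beta^*)=O_p(h^{s-1}),\qquad\nabla^2\tilde V(\beta^*)-D=O_p(h^{s-2}).
$$

The second bound in (8) shows that the third derivatives of $\tilde V$ are $O_p(1)$ uniformly on the ball. Expanding $\nabla\tilde V(\tilde\beta)=0$, we obtain

$$
\tilde\beta-\beta^*=O_p(h^{s-1}),\qquad\hat D-D=O_p(h^{s-2}). \tag{10}
$$

### B.3 The link estimator

Put $\theta^*=(\beta^*,t_0)$, so that $\bar\pi=\pi_{\theta^*}-\varepsilon\rho$. We first show that

$$
\|\pi_\theta-\pi_{\theta^*}\|_2\ge c|\theta-\theta^*|. \tag{11}
$$

If $\pi_\theta=\pi_{\theta^*}$ on $B$, analyticity gives equality on $\mathbb R^d$. The slope of $\beta^*$ is nonzero, so the common range is $(t_0,t_0+1)$. This forces $t=t_0$, and then $\beta=\beta^*$.

Next suppose that $g'(\beta^{*T}z)\eta^Tz+t=0$ on $B$, and hence on $\mathbb R^d$. Letting $x$ tend to infinity in the direction of the slope gives $t=0$, and then $\eta=0$. Thus the differential of $\theta\mapsto\pi_\theta$ at $\theta^*$ is injective. Compactness yields (11), uniformly in $\theta^*$.

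By (7) and (11), $|\tilde\theta-\theta^*|\le C(\varepsilon+h^s)$. In particular, $\Gamma^{-1}$ is bounded when $\varepsilon_0$ is small. Since $G(x,\hat\pi)=-\bar We+O(e^2)$,

$$
T[\alpha_{\rm link}]=\int_B\dot\pi\,G(x,\hat\pi)/\hat W=-\int_B\dot\pi\,e+O(h^{2s}).
$$

Also $\bar\pi-\pi_{\tilde\theta}=\dot\pi^T(\theta^*-\tilde\theta)+O(\varepsilon+h^{2s})$. Substitution in Step 3 gives

$$
\hat\theta-\theta^*=\Gamma^{-1}(T_3-T)[\alpha_{\rm link}]+O(\varepsilon+h^{2s})=O_p(n^{-1/2}+\varepsilon). \tag{12}
$$

### B.4 Expansion of the gap estimator

By (6) and (8), the matrix $\big(\int K_0^{(i)}\hat Q^{(j-1)}\big)_{i,j=1,2}$ is within $o_p(1)$ of

$$
\begin{pmatrix}0&1\\-1&\int K_0\bar Q'''\end{pmatrix},
$$

whose determinant is one. Thus $\phi_1$ and $\phi_2$ exist and have bounded coefficients, with probability tending to one.

Define $\Pi F=\sum_{i=1}^2\hat Q^{(i-1)}\int\phi_iF$ and $\Lambda_xF=(\bar\ell-\ell_x)(F-\Pi F)$. By construction,

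$$
\int\alpha_{\rm gap}\{x,\hat\pi(x)+u\}F(u)\,du=\ell_xF+\Lambda_xF .
$$

The functional $\Lambda_x$ annihilates $1$, $\hat Q$ and $\hat Q'$. By (8), $|\Lambda_xF|\le O_p(1)\|F'\|_U$, uniformly in $x$ and $F$.

Let $M_x(u)=\bar W(x)\bar Q\{u+e(x)\}$. Then $\nabla V(\tilde\beta)=\int_B\ell_xM_x\,dx$, so

$$
T[\alpha_{\rm gap}]-\nabla V(\tilde\beta)=\int_B\Lambda_xM_x\,dx .
$$

Write $M_x=\hat W\bar Q+(\bar W-\hat W)\hat Q+\bar We\hat Q'+\Omega_x$, where

$$
\Omega_x=(\bar W-\hat W)(\bar Q-\hat Q)+\bar We(\bar Q'-\hat Q')+\bar W\{\bar Q(\cdot+e)-\bar Q-e\bar Q'\}.
$$

By (7) and (8), $\sup_x\|\Omega_x'\|_U=O_p(h^{2s-5/2})$. The functional $\Lambda_x$ annihilates the two middle terms of $M_x$. Hence

$$
\int_B\Lambda_xM_x\,dx=\Delta\bar Q-\Delta\Pi\bar Q+O_p(h^{2s-5/2}).
$$

By (9), $\int\phi_i\bar Q=1(i=1)+O_p(h^s)$. By (8),

$$
|\Delta\hat Q|+|\Delta\hat Q'|\le C\sum_{j=1}^2\sup_{|u|\le3b}|K_h*\hat Q^{(j)}-\hat Q^{(j)}|(u)=O_p(h^{s-5/2}).
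$$

Therefore $\Delta\Pi\bar Q=\Delta\hat Q+O_p(h^{2s-5/2})$, and the correction in Step 4 cancels this term.

Finally, (10) gives $\nabla V(\tilde\beta)=\hat D(\tilde\beta-\beta^*)+O_p(h^{2s-3})$. Since $s\ge4$, we have $h^{2s-3}=o(n^{-1/2})$. We conclude that

$$
\hat\beta_{\rm gap}-\beta^*=-\hat D^{-1}\big\{(T_3-T)[\alpha_{\rm gap}]+\Delta\bar Q\big\}+o_p(n^{-1/2}). \tag{13}
$$

Conditionally on the first two parts, (2) bounds the first term in braces by $O_p\{n^{-1/2}(1+\|\psi\|_2)\}$. We always have $\|\psi\|_2\le Ch^{-3/2}$ and $|\Delta\bar Q|\le Ch^{s-1}$. Hence, for every $\varepsilon\le\varepsilon_0$,

$$
\hat\beta_{\rm gap}-\beta^*=O_p(h^{s-1}). \tag{14}
$$

### B.5 Cancellation when $\varepsilon>h$

The next lemma controls both the bias and the variance. Its proof follows the usual stationary phase argument (Stein, 1993, Chapter VIII).

**Lemma 5.** *Let $\rho$ be $L'$-Morse, with $\|\rho\|_{C^k}\le L'$ and $\|w\|_{C^k}\le L'$, and let $0<\tau\le1$. Suppose that continuous functions $F_0,\dots,F_{2d}$ on $\rho(B)$ satisfy $F_j'=F_{j-1}$ and $|F_j|\le\tau^j$. Then*

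$$
\Big|\int_BF_0(\rho)\,w\,dx\Big|\le C(d,L')\,\tau^{d/2}.
$$

*Proof.* At a point where $|\nabla\rho|\le1/(2L')$, the Hessian has a bounded inverse. The third derivatives are bounded, so $\nabla\rho$ is bi-Lipschitz within a fixed distance of that point. A covering by boundedly many such neighborhoods gives

$$
\operatorname{vol}\{|\nabla\rho|\le t\}\le Ct^d\qquad(t>0). \tag{15}
$$

We may assume that $\tau$ is small. Let $\chi$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. By (15), replacing $w$ with $w_0=w\chi(|\nabla\rho|^2/\tau)$ changes the integral by $O(\tau^{d/2})$.

Put $\xi=\nabla\rho/|\nabla\rho|^2$ and $w_j=-\operatorname{div}(w_{j-1}\xi)$. Since $F_{j-1}(\rho)=\xi\cdot\nabla\{F_j(\rho)\}$, the divergence theorem gives

$$
\int_BF_0(\rho)w_0=\int_BF_d(\rho)w_d+\sum_{j=1}^d\int_{\partial B}F_j(\rho)\,w_{j-1}\,\xi\cdot x .
$$

Derivatives of order $i$ of $w_0$ and $\xi$ are $O(|\nabla\rho|^{-i})$ and $O(|\nabla\rho|^{-1-i})$, respectively. Thus $|w_d|\le C|\nabla\rho|^{-2d}$, and $w_d$ vanishes where $|\nabla\rho|^2<\tau$. By (15), the integral over $B$ on the right is at most

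$$
C\tau^d\sum_{l\ge0}(2^l\sqrt\tau)^{-d}\le C\tau^{d/2}.
$$

Near $\partial B$, the gradient is bounded below and the cutoff equals one. The boundary amplitudes are therefore bounded in $C^d$. If $d=1$, the boundary term is $O(\tau)$. If $d\ge2$, repeat the argument on the sphere, with the functions $F_{j+i}/\tau^j$ and $d-1$ integrations by parts. The sphere has no boundary, so the $j$th term is $O(\tau^{j+(d-1)/2})$. ∎

Let $\varepsilon>h$. By (7) and (10), $r=\varepsilon\hat\rho-t_0$, where

$$
\|\hat\rho-\rho\|_{C^k}=O_p(h^{s-1}/\varepsilon)=o_p(1).
$$

With probability tending to one, Lemma 5 thus applies to $\hat\rho$ and each coordinate of $w$, with a fixed $L'$.

For the bias, let $Q_j$ be a $j$-fold antiderivative of $\bar Q'$. The vanishing moments of $K$ give $|K_h*Q_j-Q_j|\le Ch^{s-1+j}$ on $[-3b,3b]$, for $0\le j\le2d$. Apply Lemma 5 with $\tau=h/\varepsilon$ and

$$
F_j(y)=\frac{(K_h*Q_j-Q_j)(\varepsilon y-t_0)}{C\varepsilon^jh^{s-1}}.
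$$

This gives

$$
|\Delta\bar Q|\le Ch^{s-1}(h/\varepsilon)^{d/2}\le CR_n(\varepsilon). \tag{16}
$$

For the variance, let $\mathcal F$ denote the Fourier transform. Then

$$
|\mathcal F\psi(\omega)|=|\omega|\,|\mathcal FK(h\omega)|\,\Big|\int_Bw\exp(i\omega\varepsilon\hat\rho)\,dx\Big| .
$$

When $\varepsilon|\omega|\ge1$, apply Lemma 5 with $F_j(y)=(i\omega\varepsilon)^{-j}\exp(i\omega\varepsilon y)$. Otherwise use the trivial bound. We obtain

$$
|\mathcal F\psi(\omega)|\le C|\omega|(1+h|\omega|)^{-2}(1+\varepsilon|\omega|)^{-d/2}. \tag{17}
$$

By Plancherel's identity, with the integral split at $1/\varepsilon$ and $1/h$,

$$
\|\psi\|_2^2\le C\Big(\varepsilon^{-3}+\varepsilon^{-d}\int_{1/\varepsilon}^{1/h}\omega^{2-d}\,d\omega+\varepsilon^{-d}h^{d-3}\Big)\le CnR_n(\varepsilon)^2 .
$$

Together with (13) and (16), this proves

$$
\hat\beta_{\rm gap}-\beta^*=O_p\{R_n(\varepsilon)\}\qquad(\varepsilon>h). \tag{18}
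$$

### B.6 The choice in Step 5

By (7) and (10), $\|\nabla r\|_\infty=\varepsilon\|\nabla\rho\|_\infty+O_p(h^{s-1})$, where $1/L\le\|\nabla\rho\|_\infty\le C$. There are three cases.

- If $\varepsilon>h$, then $\|\nabla r\|_\infty>h^2$ with probability tending to one. We select $\hat\beta_{\rm gap}$, and (18) applies.
- If $h^{s-1}<\varepsilon\le h$, then $R_n(\varepsilon)=h^{s-1}$. Either choice is within $Mh^{s-1}$ of $\hat\beta_{\rm gap}$, and (14) applies.
- If $\varepsilon\le h^{s-1}$, then $\|\nabla r\|_\infty=o_p(h^2)$. By (12) and (14), the two estimators differ by $O_p(h^{s-1})$. For large $M$ we select $\hat\beta_{\rm link}$ with probability at least $1-\delta/2$, and (12) applies.

Taking $C$ large completes the proof. ∎

## Appendix C. Proof of Theorem 3 and Estimation of Covariance

Fix $P$. If $\varepsilon=0$, the remainder in (12) is $o(n^{-1/2})$. The weight $\Gamma^{-1}\alpha_{\rm link}$ converges in probability, in $L^2$, to a deterministic function.

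If $\varepsilon>0$ and $d\ge4$, then (16) gives $\Delta\bar Q=O_p(h^{s+1})=o_p(n^{-1/2})$. The functions $w$ and $r$ converge uniformly in probability, so $\mathcal F\psi$ converges pointwise. By (17), it is dominated by $C|\omega|(1+\varepsilon|\omega|)^{-d/2}$, which is square integrable. Hence $\psi$ converges in $L^2$ in probability. The other terms of $\alpha_{\rm gap}$ converge uniformly by (8). Since translation is continuous in $L^2$, the weight $-\hat D^{-1}\alpha_{\rm gap}$ also has a deterministic $L^2$ limit.

Let $\hat\alpha$ consist of the first $d+1$ coordinates of $\Gamma^{-1}\alpha_{\rm link}$ in the first case, and let $\hat\alpha=-\hat D^{-1}\alpha_{\rm gap}$ in the second. Denote its limit by $\alpha_\infty$. By (2), (12) and (13), the estimation error equals

$$
(T_3-T)[\alpha_\infty]+o_p(n^{-1/2}).
$$

The central limit theorem gives a centered normal limit with covariance

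$$
\Sigma=3\operatorname{Var}\{\alpha_\infty(X,A)Y/p(A\mid X)\}.
$$

Estimate $\Sigma$ by three times the sample covariance of $\hat\alpha(X_i,A_i)Y_i/p(A_i\mid X_i)$ over the third part. Given the first two parts, these summands differ from their limiting versions by at most $C\|\hat\alpha-\alpha_\infty\|_2^2=o_p(1)$ in mean square. The law of large numbers then gives consistency. ∎
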